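# Optimal Combination Weights for Large Adaptive Networks with Noisy Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tu and Sayed showed that two identical nodes running diffusion LMS over noisy links have a unique optimal combination weight when both must use the same weight. We study their model, in which all receivers of a message see the same noise, for $N$ nodes with unequal noise levels and arbitrary stochastic weights. Among symmetric weights, the optimum is unique on every topology. For fully connected networks with noise variances in a fixed positive range, we determine the order of the minimum mean-square deviation (MSD) over all weights, provided a fixed fraction of the nodes attains the smallest product of measurement and link noise variances. When $N\to\infty$ and $N\mu^4\to0$, where $\mu$ is the step size, we also find the exact leading constant. For $N\le\mu^{-2}$, the minimum has order $\mu\ln N/\sqrt N$, while the best doubly stochastic weights give order $\mu/N^{1/3}$. In particular, the optimal weights for many identical nodes in this range are neither symmetric nor unique.**

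***Index Terms*—Adaptive networks, diffusion adaptation, noisy links, combination weights, symmetry breaking.**

## I. Introduction

Groups of animals and networks of sensors can estimate a quantity more accurately than their members can alone. Diffusion adaptation [2] models this ability by letting each node alternate between learning from its data and averaging with its neighbors. When the messages are noisy, each node must decide how much to trust them.

Tu and Sayed [1] examined this question for two nodes with equal noise levels and a common weight $a$. Their theorem states that a unique $a\in(0,1/2]$ minimizes the network MSD. Later works derived MSD expressions for general networks with noisy links [3], [4]. The relative-variance rule of [4] minimizes an upper bound on the MSD. For perfect links, performance limits appear in [5]. For noisy links, we are not aware of a result that determines the minimum MSD of a large network over all combination matrices.

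Related effects are known in other models. Symmetric weight design for consensus with additive noise is a convex problem [6], although there the injected noise does not depend on the weights. Nonsymmetric gains improve the scaling of errors in vehicle formations [7]. A cube-root law, in time rather than network size, arises when rational agents learn from a noisy public signal [8].

In this paper, we remove the three restrictions of the theorem in [1]: two nodes, equal noise levels, and equal weights. Theorem 1 extends uniqueness among symmetric weights to every network. Theorem 2, the main result, concerns all weights. It gives a lower bound for every topology and an explicit matrix that attains it asymptotically in fully connected networks, under the noise conditions of Section IV-B. Theorem 3 shows, under the same conditions, when doubly stochastic weights lose more than a constant factor. The main tool is a closed form for the least link noise that is compatible with given self-weights.

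## II. System Model

Consider $N\ge2$ nodes that estimate a vector $w^\circ$ of size $M$. At time $i$, node $k$ observes
$$\boldsymbol d_k(i)=\boldsymbol u_{k,i}w^\circ+\boldsymbol v_k(i).$$
The regressors have covariance $\sigma_u^2I_M$, and the measurement noise has variance $\sigma_{v,k}^2>0$. The Adapt-then-Combine (ATC) algorithm is
$$\begin{aligned}\psi_{k,i}&=w_{k,i-1}+\mu u_{k,i}^*[d_k(i)-u_{k,i}w_{k,i-1}],\\ w_{k,i}&=a_{kk}\psi_{k,i}+\sum_{l\ne k}a_{kl}(\psi_{l,i}+n_{l,i}).\end{aligned}\tag{1}$$
As in [1], the noise $n_{l,i}$ is attached to the message of node $l$ and is shared by its receivers. Its covariance is $\sigma_{n,l}^2I_M$. All regressors and noises have zero mean and are independent of each other, over time, and over space.

A *combination matrix* $A=[a_{kl}]$ is nonnegative, satisfies $A\mathbf 1=\mathbf 1$, and has $a_{kl}=0$ when $l$ is not a neighbor of $k$. We write $B_A$ for $A$ with its diagonal set to zero, and define
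$$\epsilon=2\mu\sigma_u^2,\quad \rho=1-\epsilon,\quad r=\sqrt\rho,\quad q_k=\mu^2\sigma_u^2\sigma_{v,k}^2,\quad s_k=\sigma_{n,k}^2.$$
Let $Q=\mathrm{diag}\{q_k\}$ and $S=\mathrm{diag}\{s_k\}$. We assume $0<\rho<1$.

## III. Mean-Square Performance

### A. Variance Relation

Let $P_i$ have entries $\frac1M E(w^\circ-\boldsymbol w_{k,i})^*(w^\circ-\boldsymbol w_{l,i})$. The small step-size variance relation of [1], written for $N$ nodes, is
$$P_i=A(\rho P_{i-1}+Q)A^T+B_ASB_A^T.\tag{2}$$
As in [1], we define the MSD through (2). Section V removes this approximation from the main result for Gaussian regressors. Taking the limit in (2) gives
$$\mathrm{MSD}(A)=\frac MN J(A),\qquad J(A)=V(A)+\mathrm{Tr}\,Y(A,B_A),\tag{3}$$
where
$$V(A)=\sum_{j\ge0}\rho^j\|A^{j+1}Q^{1/2}\|_F^2,\qquad Y(A,B)=\sum_{j\ge0}\rho^jA^jBSB^T(A^j)^T.$$
The same calculation for the Combine-then-Adapt algorithm of [1] gives the value $\rho\,\mathrm{MSD}(A)+\frac MN\mathrm{Tr}\,Q$. The two algorithms therefore have the same optimal weights, and we treat only ATC.

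### B. Least Link Noise for Given Self-Weights

In the rest of this section, assume that all $s_k>0$. For $\alpha\in[0,1]$ and $\omega\in[0,\pi]$, let
$$Z_\alpha(\omega)=1+\rho\alpha^2-2r\alpha\cos\omega,\qquad \langle F\rangle=\frac2\pi\int_0^\pi F(\omega)\sin^2\omega\,d\omega.$$
We need the identities
$$\alpha Z_\beta-\beta Z_\alpha=(\alpha-\beta)(1-\rho\alpha\beta),\tag{4}$$
$$\Big\langle\frac1{Z_\alpha}\Big\rangle=1,\qquad \Big\langle\frac1{Z_\alpha Z_\beta}\Big\rangle=\frac1{1-\rho\alpha\beta},\tag{5}$$
$$\Big\langle\frac1{Z_\alpha Z_\beta Z_\gamma}\Big\rangle=\frac1{(1-\rho\alpha\beta)(1-\rho\alpha\gamma)(1-\rho\beta\gamma)}.\tag{6}$$
Identity (4) is direct. The classical integrals (5) follow from $1/Z_\alpha=\sum_{j\ge0}(r\alpha)^j\sin((j+1)\omega)/\sin\omega$, since the sine ratios are orthonormal under $\langle\cdot\rangle$. To obtain (6), divide (4) by $Z_\alpha Z_\beta Z_\gamma$ and apply (5). The case $\alpha=\beta$ follows by continuity.

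Fix $\delta\in[0,1]^N$ and let $D=\mathrm{diag}\{\delta_k\}$. Write $z=Z_1$ and $z_k=Z_{\delta_k}$, and set
$$\phi=\sum_{l=1}^N\frac1{s_lz_l},\qquad y_k=1-\frac{\delta_kz}{z_k}=\frac{(1-\delta_k)(1-\rho\delta_k)}{z_k}\in[0,1].$$
With $y=\mathrm{col}\{y_k\}$, define
$$\boxed{B^\circ_{kl}=\Big\langle\frac{y_k}{z\,\phi\,s_lz_l}\Big\rangle,\qquad A^\circ=D+B^\circ,\qquad Y^\circ=\Big\langle\frac{yy^T}{z^2\phi}\Big\rangle.}\tag{7}$$
The diagonal of $B^\circ$ need not vanish.

*Lemma 1:* The matrices in (7) have the following properties:

1) $B^\circ$ is entrywise nonnegative and $A^\circ\mathbf 1=\mathbf 1$.
2) $Y(A^\circ,B^\circ)=Y^\circ$.
3) $Y(A,A-D)\succeq Y^\circ$ for every combination matrix $A$.

*Proof:*

1) Nonnegativity is clear. By (5), row $k$ of $B^\circ$ sums to $\langle1/z-\delta_k/z_k\rangle=1-\delta_k$.

2) Suppose first that the $\delta_l$ are distinct and less than one. Define a vector $\xi_\alpha$ by
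$$\xi_\alpha(l)=\frac1{s_l(\alpha-\delta_l)(1-\rho\alpha\delta_l)}=\frac1{s_l(\alpha z_l-\delta_lZ_\alpha)}.$$
We use the interlacing argument for secular equations [9]. The function $\alpha\mapsto\xi_\alpha^T\mathbf 1$ has a pole with positive residue at each $\delta_l$, so it has a zero between any two consecutive poles. Let $\mathcal E$ consist of $N-1$ such zeros and the point $1$. Clearing denominators verifies that
$$y_l\,\xi_\alpha(l)=\frac{z}{Z_\alpha s_lz_l}+\Big(1-\frac{\alpha z}{Z_\alpha}\Big)\xi_\alpha(l).$$
For $\alpha\in\mathcal E$, the last term sums to zero over $l$. Hence
$$\xi_\alpha^Ty=z\phi/Z_\alpha.\tag{8}$$
From (5), (7), and (8),
$$[\xi_\alpha^TB^\circ]_l=\frac1{s_l(1-\rho\alpha\delta_l)}=(\alpha-\delta_l)\xi_\alpha(l).\tag{9}$$
Thus $\xi_\alpha^TA^\circ=\alpha\xi_\alpha^T$. The $N$ eigenvalues in $\mathcal E$ are distinct, so these vectors form a basis. For $\alpha,\beta\in\mathcal E$, relations (6), (8), and (9) give
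$$\xi_\alpha^TY^\circ\xi_\beta=\Big\langle\frac{\phi}{Z_\alpha Z_\beta}\Big\rangle=\frac{\xi_\alpha^TB^\circ SB^{\circ T}\xi_\beta}{1-\rho\alpha\beta}.$$
Therefore,
$$Y^\circ=\rho A^\circ Y^\circ A^{\circ T}+B^\circ SB^{\circ T}.\tag{10}$$
All matrices in (7) are continuous in $\delta$, so (10) holds on $[0,1]^N$. Iterating (10) proves the claim.

3) For $\delta$ as at the start of part 2) and $\alpha\in\mathcal E$,
$$[\xi_\alpha^T(\rho A^\circ Y^\circ+B^\circ S)]_l=\rho\alpha\Big\langle\frac{y_l}{zZ_\alpha}\Big\rangle+\frac1{1-\rho\alpha\delta_l}=\frac1{1-\rho\alpha}.$$
This value does not depend on $l$. Hence all columns of $\rho A^\circ Y^\circ+B^\circ S$ are equal, and by continuity this holds for every $\delta$.

We now complete the square, as for the Kalman gain [10]. Let $B=A-D$ and $\Delta=A-A^\circ=B-B^\circ$. Since $\Delta\mathbf 1=0$, we have $(\rho A^\circ Y^\circ+B^\circ S)\Delta^T=0$. By (10),
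$$\rho AY^\circ A^T+BSB^T=Y^\circ+\Delta(\rho Y^\circ+S)\Delta^T\succeq Y^\circ.$$
Iterating this inequality gives $Y(A,B)\succeq Y^\circ$. ■

### C. Bounds on the Mean-Square Deviation

The next lemma reduces the choice of a matrix to the choice of $N$ numbers. Define
$$W(\delta)=\sum_{k=1}^N\frac{q_k\delta_k^2}{1-\rho\delta_k^2}.$$

*Lemma 2:*

1) Every combination matrix $A$ with diagonal $\delta$ satisfies $V(A)\ge W(\delta)$ and $J(A)\ge W(\delta)+\mathrm{Tr}\,Y^\circ$.
2) If all $\delta_k<1$ and $\eta^2=\max_k q_k/[s_k(1-\delta_k)^2]$, then
$$J(A^\circ)\le(1+\eta)^2\,[W(\delta)+\mathrm{Tr}\,Y^\circ].$$

*Proof:*

1) Nonnegativity gives $[A^j]_{kk}\ge\delta_k^j$, so $V(A)\ge W(\delta)$. Since $B_A=A-D$, Lemma 1 gives the second bound.

2) Write $A=A^\circ$. We have $0\le B_A\le B^\circ$ entrywise, and therefore
$$[Y(A,B_A)]_{kk}\le Y^\circ_{kk}\quad\text{for all }k.\tag{11}$$
Next, $A^{j+1}=D^{j+1}+\sum_{t=0}^jA^tB^\circ D^{j-t}$. After multiplication by $r^j$, entry $(k,l)$ of the last sum is the convolution of the sequences $r^t[A^tB^\circ]_{kl}$ and $(r\delta_l)^t$. The second sequence has $\ell_1$ norm at most $1/(1-\delta_l)$. Young's convolution inequality and the triangle inequality give
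$$\sqrt{V(A)}\le\sqrt{W(\delta)}+\eta\sqrt{\mathrm{Tr}\,Y^\circ}.$$
Thus $V(A)\le(1+\eta)W(\delta)+(\eta+\eta^2)\mathrm{Tr}\,Y^\circ$. Adding (11) over $k$ completes the proof. ■

## IV. Optimal Combination Weights

### A. Symmetric Weights

We begin with the direct extension of [1]. The use of convexity follows the approach of [6].

*Theorem 1:* For every topology and all $\sigma_{v,k}^2>0$ and $\sigma_{n,k}^2\ge0$, the MSD is strictly convex on the set of symmetric combination matrices and has a unique minimizer there. If the network is fully connected and the noise levels are the same at all nodes, then all off-diagonal entries of this minimizer equal one number $a\in(0,1/N]$. Moreover, $a=1/N$ exactly when the links are noiseless.

*Proof:* Let $A$ be symmetric, and let $R_\pm=(I\pm rA)^{-1}\succ0$. Then
$$V(A)=\frac1{2\rho}\mathrm{Tr}\,[Q(R_++R_--2I)].$$
Along a symmetric direction $\Delta\ne0$, the second derivative of $\mathrm{Tr}(QR_\pm)$ is $2\rho\|R_\pm^{1/2}\Delta R_\pm Q^{1/2}\|_F^2>0$. So $V$ is strictly convex. With $b_k$ denoting column $k$ of $B_A$,
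$$\mathrm{Tr}\,Y(A,B_A)=\sum_ks_kb_k^T(I-\rho A^2)^{-1}b_k=\sum_ks_k\max_x\{2x^Tb_k-\|x\|^2+\rho\|Ax\|^2\}.$$
Each expression in braces is convex in $A$. Hence $J$ is strictly convex on a nonempty compact convex set and has a unique minimizer.

In the fully connected case with $q_k=q$ and $s_k=s$, uniqueness makes the minimizer invariant under relabeling. Thus $A=\lambda I+a\mathbf 1\mathbf 1^T$ with $\lambda=1-Na$, and
$$J=\frac{q+s(N-1)^2a^2}{\epsilon}+(N-1)\frac{q\lambda^2+sa^2}{1-\rho\lambda^2}.\tag{12}$$
The derivative in $a$ is negative at $a=0$. At $a=1/N$, it equals $s$ times a positive number. Strict convexity gives the claim. ■

For $N=2$ and equal noise levels, this is the theorem of [1].

### B. Arbitrary Weights

We use the following conditions.

*Assumption 1:* All $\sigma_{v,k}^2$ and $\sigma_{n,k}^2$ lie in a fixed compact subinterval of $(0,\infty)$, and $\epsilon\le1/2$.

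*Assumption 2:* The network is fully connected. For a fixed $\theta>0$, at least $\theta N$ nodes attain $p=\min_k\sigma_{v,k}\sigma_{n,k}$.

Identical nodes satisfy the condition on $p$ with $\theta=1$. From now on, $C$, $\Lambda_0$, and the constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $M$, $\sigma_u^2$, the interval, and $\theta$. They do not depend on $N$ or $\mu$. Thus $q_k\asymp\epsilon^2$ and $s_k\asymp1$. Define
$$\Lambda=\min\Big\{N,\frac1{N\epsilon^4}\Big\},\qquad h=\epsilon\sqrt N,\qquad m=\min\{h,1/h\}=\epsilon\sqrt\Lambda,$$
$$g=\min_k\sqrt{q_ks_k}=\mu\sigma_up,\qquad G=\frac{g\sqrt{2N}}\pi\asymp h.$$
With $x=2\sin(\omega/2)\le\omega$, we have
$$Z_\alpha=(1-r\alpha)^2+r\alpha x^2,\qquad z\ge\sin^2\omega,\qquad \epsilon/2\le1-r\le\epsilon.\tag{13}$$

*Lemma 3:* Under Assumption 1, every combination matrix on every topology satisfies

1) $J(A)\ge G\ln\Lambda-Ch$;
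2) $J(A)\gtrsim\min\{h,1/\epsilon\}$.

*Proof:* Let $\delta$ be the diagonal of $A$, and let $0<\Omega\le1/16$. We first show that
$$\frac1\pi\int_0^\Omega\frac{d\omega}{z_k}\le\frac{\delta_k^2}{1-\rho\delta_k^2}+\frac{256\,\Omega}\pi.\tag{14}$$
If $1-r\delta_k>1/16$, then $1/z_k\le256$ and (14) holds. Otherwise, $z_k\le5/256$ on $[1/16,1/8]$. This interval contributes at least $16/(5\pi)>1$ to the Poisson integral
$$\frac1\pi\int_0^\pi\frac{d\omega}{z_k}=1+\frac{\rho\delta_k^2}{1-\rho\delta_k^2},$$
and (14) again follows. Multiplying (14) by $g^2/s_k\le q_k$ and summing gives
$$W(\delta)\ge\frac{g^2}\pi\int_0^\Omega\phi\,d\omega-Ch^2\Omega.\tag{15}$$
Also, $y_k^2\ge2y_k-1\ge1-2z/z_k$, so $\|y\|^2\ge N-Cz\phi$. Since $\sin^2\omega\le z$, definition (7) gives
$$\mathrm{Tr}\,Y^\circ\ge\frac2\pi\int_0^\Omega\frac{N\sin^2\omega}{z^2\phi}\,d\omega-C\Omega.\tag{16}$$

1) Take $\Omega=m/16$, so that both error terms are at most $Ch$. The inequality of arithmetic and geometric means eliminates $\phi$:
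$$g^2\phi+\frac{2N\sin^2\omega}{z^2\phi}\ge2g\sqrt{2N}\,\frac{\sin\omega}z.$$
Since $dz/d\omega=2r\sin\omega$, Lemma 2 and (15)–(16) yield
$$J(A)\ge\frac Gr\ln\frac{z(\Omega)}{z(0)}-Ch.$$
The logarithm is positive and $r<1$. By (13), $z(\Omega)/z(0)\ge\Omega^2/(4\epsilon^2)=\Lambda/1024$. This proves the claim.

2) Take $\Omega=\epsilon/8$ and write $J=J(A)$. By (15), $\int_0^\Omega\phi\,d\omega\lesssim J/\epsilon^2+N\epsilon$. On $[\Omega/2,\Omega]$, we have $\sin^2\omega/z^2\gtrsim\epsilon^{-2}$. Thus (16) and the Cauchy–Schwarz inequality give
$$J+\epsilon\gtrsim N\Big/\int_0^\Omega\phi\,d\omega.$$
Each $A^j$ has eigenvalue one, so $\|A^j\|_F\ge1$ and $J\ge\min_kq_k/\epsilon\gtrsim\epsilon$. It follows that $J(J/\epsilon^2+N\epsilon)\gtrsim N$, which proves the claim. ■

Equality in the mean inequality requires $\phi$ to be roughly proportional to $1/\omega$. We arrange this by spreading the numbers $1-\delta_k$ evenly over an interval.

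*Lemma 4:* Under Assumptions 1 and 2, if $\Lambda\ge\Lambda_0$, there is an explicit $\delta$ for which
$$J(A^\circ)\le G\ln\Lambda+Ch\sqrt{\ln\Lambda},\qquad \max_kY^\circ_{kk}\lesssim\epsilon.$$

*Proof:* Let
$$K=\sqrt{\ln\Lambda},\quad a_0=K\epsilon,\quad a_1=\theta'm,\quad f=\min\{h,1\},\quad \kappa=\frac{2\sqrt{2N}}{\pi g}\asymp\frac Nh,$$
where $\theta'\in(0,1/2]$ is a small constant. List first the nodes that attain $p$. Set
$$b_1=a_0,\qquad b_{l+1}=b_l+\frac1{\kappa s_l},$$
and let $n$ be the last index with $b_n<a_1$. Choose
$$\boxed{\delta_l=1-b_l\quad(l\le n),\qquad \delta_l=1-f\quad(l>n).}\tag{17}$$
We call the first $n$ nodes *leaders* and the others *followers*.

We have $n\le1+C\kappa a_1\le1+C\theta'N$ and $N\ge\Lambda$. For small $\theta'$ and large $\Lambda_0$, the recursion therefore stops with $n\le\min\{\theta,1/2\}N$, and every leader has $q_ls_l=g^2$. The increments $b_{l+1}-b_l$ are $\lesssim\epsilon$. After enlarging $\Lambda_0$, we also have
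$$K\ge1,\qquad 4a_0\le a_1,\qquad b_{n+1}\le m,\qquad \epsilon\le\Lambda^{-1/2}\le1/K.$$
All nodes satisfy $a_0\le1-\delta_k\le f$. Hence $\eta\lesssim1/K$, and (13) gives
$$1-r\delta_k\le(1+1/K)(1-\delta_k),\qquad z_k\le(1+1/K)^2[(1-\delta_k)^2+x^2].\tag{18}$$

*Measurement noise.* Term $k$ of $W$ is at most $q_k\delta_k/[2(1-\delta_k)]$. The followers contribute zero if $f=1$, and $\lesssim N\epsilon^2/h=h$ otherwise. For a leader, $q_l=g^2\kappa(b_{l+1}-b_l)=2G(b_{l+1}-b_l)$, and
$$\frac{b_{l+1}-b_l}{b_l}\le\frac{b_{l+1}}{b_l}\ln\frac{b_{l+1}}{b_l}\le\Big(1+\frac CK\Big)\ln\frac{b_{l+1}}{b_l}.$$
Since $b_{n+1}/a_0\le\sqrt\Lambda$, summing over the leaders gives
$$W(\delta)\le\tfrac12G\ln\Lambda+ChK.\tag{19}$$

*Link noise.* Since $\sin\omega\,d\omega=x\,dx$ and $\sin\omega\le x$,
$$NY^\circ_{kk}\le\frac{2N}\pi\int_0^2\frac{x^2y_k^2}{z^2\phi}\,dx.\tag{20}$$
By (18), the leaders alone ensure that
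$$\Big(1+\frac1K\Big)^2\phi\ge\kappa\int_{a_0}^{a_1}\frac{db}{b^2+x^2}=\frac\kappa x\Big[\frac\pi2-\arctan\frac x{a_1}-\arctan\frac{a_0}x\Big].\tag{21}$$
We split (20) into three ranges.

1) For $x\le a_0$, restricting the integral in (21) to $[a_0,2a_0]$ gives $\phi\gtrsim\kappa/a_0$. Also, $z\gtrsim\epsilon^2+x^2$, so $\int_0^2x^2z^{-2}dx\lesssim1/\epsilon$. This range contributes $\lesssim Na_0/(\kappa\epsilon)\asymp hK$.

2) For $a_0\le x\le a_1$, both ratios $x/a_1$ and $a_0/x$ are at most $1$, and one is at most $1/2$. The bracket in (21) is therefore at least $\pi/4-1/2$. Its reciprocal is at most $2/\pi+C(x/a_1+a_0/x)$. Using $y_k\le1$, $z^2\ge\rho x^4$, and $4N/(\pi^2\kappa)=G$, this range contributes at most
$$\Big(1+\frac CK\Big)G\Big(\ln\frac{a_1}{a_0}+C\Big)\le\tfrac12G\ln\Lambda+ChK.$$

3) For $x\ge a_1$, the followers, of which there are at least $N/2$, give $\phi\gtrsim N/(f^2+x^2)$. Let $t=1-r\delta_k\le2f$. Then $(1-\delta_k)(1-\rho\delta_k)=t^2-\delta_k(1-r)^2\le t^2$. Moreover,
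$$z_k=t^2+(1-t)x^2\ge(t^2+x^2)/17,$$
as one sees by separating $t\le1/2$ from $t>1/2$ and using $x\le2$. Thus $y_k^2\le y_k\lesssim f^2/(f^2+x^2)$. This range contributes $\lesssim f^2\int_{a_1}^2x^{-2}dx\lesssim f^2/m=h$.

We conclude that, for every $k$,
$$NY^\circ_{kk}\le\tfrac12G\ln\Lambda+ChK.\tag{22}$$
In particular, $Y^\circ_{kk}\lesssim\epsilon\ln N/\sqrt N\lesssim\epsilon$. Substituting (19), (22), and $\eta\lesssim1/K$ into Lemma 2 completes the proof. ■

Let $\mathrm{MSD}^\star$ denote the minimum over all combination matrices. It exists by compactness. We can now state the main result.

*Theorem 2:* Under Assumptions 1 and 2, if $\Lambda\ge\Lambda_0$, then
$$\boxed{\mathrm{MSD}^\star=\frac{\sqrt2}\pi\,\frac{M\mu\sigma_up}{\sqrt N}\Big[\ln\Lambda+O\big(\sqrt{\ln\Lambda}\big)\Big]}\tag{23}$$
uniformly in $N$ and $\mu$. The matrix defined by (7) and (17) achieves (23). Under Assumption 1 alone, the right-hand side with the bracket replaced by $\ln\Lambda-C$ is a lower bound for every topology and every combination matrix.

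*Proof:* Multiply the bounds of Lemmas 3 and 4 by $M/N$, and use $G\asymp h$. ■

The leading term depends on the noise profile only through the smallest product $\sigma_{v,k}\sigma_{n,k}$. In the construction, the nodes with this product supply the leaders, which trust their neighbors to widely different degrees. The logarithm measures the range of these degrees.

### C. Loss of Symmetry

Let $\mathrm{MSD}_{\rm ds}$ denote the minimum over doubly stochastic combination matrices. This class contains all symmetric matrices.

*Theorem 3:* Under Assumptions 1 and 2,
$$\mathrm{MSD}_{\rm ds}\asymp\min\Big\{\frac\mu{N^{1/3}},\frac1{N\mu}\Big\},\tag{24}$$
and symmetric weights attain this order. If $\Lambda<\Lambda_0$, then $\mathrm{MSD}^\star\asymp\mathrm{MSD}_{\rm ds}$. If $\Lambda\ge\Lambda_0$, then
$$\frac{\mathrm{MSD}_{\rm ds}}{\mathrm{MSD}^\star}\asymp\frac{\min\{N^{1/6},\,1/(\epsilon^2\sqrt N)\}}{\ln\Lambda}\ge\frac{\Lambda^{1/6}}{\ln\Lambda}.\tag{25}$$

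*Proof:* Let $c=\min\{1,\epsilon N^{1/3}\}\ge\epsilon$. Claim (24) says that the minimum of $J$ over this class has order $c^2/\epsilon$.

Let $A$ be doubly stochastic with diagonal $\delta$. Then $\mathbf 1^TA^jB_A=(\mathbf 1-\delta)^T$. Using $\mathrm{Tr}\,Y\ge\mathbf 1^TY\mathbf 1/N$ and $V(A)\ge W(\delta)$, we obtain
$$J(A)\ge\sum_k\Big[\frac{q_k\delta_k^2}{1-\rho\delta_k^2}+\frac{s_k(1-\delta_k)^2}{N\epsilon}\Big].$$
If $1-\delta_k\ge c/2$, the second term is $\gtrsim c^2/(N\epsilon)$. Otherwise, $\delta_k>1/2$ and $1-\rho\delta_k^2\le\epsilon+c\le2\epsilon N^{1/3}$. The first term is then $\gtrsim\epsilon N^{-1/3}\ge c^2/(N\epsilon)$. Hence $J(A)\gtrsim c^2/\epsilon$.

Conversely, $J$ is nondecreasing in each $q_k$ and $s_k$. Apply (12) with their largest values and $a=c/N$. The term containing $q\lambda^2$ vanishes if $c=1$, and is $\lesssim N\epsilon^2/c=c^2/\epsilon$ otherwise. The remaining terms are also $\lesssim c^2/\epsilon$. This proves (24).

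If $\Lambda<\Lambda_0$, then either $N<\Lambda_0$ or $N\epsilon^4>1/\Lambda_0$. In both cases $\min\{h,1/\epsilon\}\gtrsim c^2/\epsilon$, so Lemma 3 gives $\mathrm{MSD}^\star\gtrsim\mathrm{MSD}_{\rm ds}$. For $\Lambda\ge\Lambda_0$, enlarged if necessary, (25) follows from (23) and (24). ■

*Corollary 1:* Consider a fully connected network of identical nodes with fixed positive noise variances. If $\Lambda$ is sufficiently large, then no minimizer of the MSD is doubly stochastic, and there are at least $N$ distinct minimizers.

*Proof:* The first claim follows from (25). Let $A$ be a minimizer, and consider the group of relabelings that fix $A$. If this group were transitive, all column sums of $A$ would be equal, and $A$ would be doubly stochastic. Hence it has an orbit of some size $k$ with $1\le k<N$, and its order is at most $k!(N-k)!\le(N-1)!$. Relabeling $A$ therefore produces at least $N$ distinct minimizers. ■

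The uniqueness found in [1] thus holds for all $N$ within the symmetric class, but fails in general without that restriction. For identical, fully connected nodes, the averaging rule and the relative-variance rule of [4] both give symmetric matrices. In the present model, they lose at least the factor in (25), which has order $N^{1/6}/\ln N$ when $N\le\epsilon^{-2}$.

## V. Exact Performance for Gaussian Regressors

Since $N$ may grow as $\mu$ decreases, we check that the terms omitted from (2) do not affect the main result.

*Proposition 1:* For Gaussian regressors (real or circular complex), Theorem 2 and the lower bound in (24) hold for the exact steady-state MSD of (1). The matrix in (7) and (17) is then constructed with $\rho'=(1-\mu\sigma_u^2)^2$ in place of $\rho$.

*Proof:* The exact recursion is
$$\Pi_i=\rho'P_{i-1}+\chi\mu^2\,\mathrm{diag}(P_{i-1})+Q,\qquad P_i=A\Pi_iA^T+B_ASB_A^T,\tag{26}$$
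where $\chi>0$ is defined by $E(\boldsymbol u_{k,i}^*\boldsymbol u_{k,i})^2=(\sigma_u^4+\chi)I_M$. Since $\rho'\ge\rho$, induction shows that the solution of (26) dominates that of (2) in the positive semidefinite order. The lower bounds follow.

The proof of Lemma 4 uses the relation between $\rho$ and $\mu$ only through $1-\rho\asymp\mu$. It therefore applies to $\rho'$, with $\ln\Lambda$ changed by $O(1)$. Let $A$ be the resulting matrix. Let $P'$ be the steady state of (2) with parameters $\rho'$ and $Q'=(1+C'\mu)Q$, where $C'$ is a constant chosen below and $C'\mu\le1$.

The rows of $A^j$ are probability vectors, so measurement noise contributes at most $2\max_lq_l/(1-\rho')\lesssim\mu$ to $P'_{kk}$. By (11) and Lemma 4, link noise also contributes $\lesssim\mu$. We can therefore fix $C'$ so that $\chi\mu^2\mathrm{diag}(P')\preceq C'\mu Q$. The condition $C'\mu\le1$ holds for large $\Lambda_0$.

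Write (26) as $\Pi_i=\mathcal T(\Pi_{i-1})+\Xi$, where $\mathcal T$ is linear and order-preserving and $\Xi\succeq Q\succ0$. The matrix $\Pi'=\rho'P'+Q'$ satisfies $\mathcal T(\Pi')+\Xi\preceq\Pi'$. Hence $\mathcal T(\Pi')\preceq\gamma\Pi'$ for some $\gamma<1$. The recursion converges, and its limit is at most $\Pi'$. The exact MSD is then at most $\frac MN\mathrm{Tr}\,P'$, which is at most $1+C'\mu$ times the bound obtained from Lemma 4. Since $\mu\lesssim\Lambda^{-1/2}$, this factor is absorbed by the error term in (23). ■

## VI. Concluding Remarks

We determined the order of the minimum MSD of fully connected networks under Assumptions 1 and 2, together with its leading constant as $\Lambda\to\infty$. Symmetric weights are within a bounded factor of the optimum exactly when $\Lambda$ stays bounded. Otherwise, even identical nodes gain by taking different roles. The threshold $\Lambda_0$ was not optimized and may be large. We have not identified the exact minimizers at finite $N$, and the matching upper bound does not cover sparse topologies. The analysis also relies on the noise model of [1] and does not address independent noise at each receiver.
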